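# Collapse Threshold and Exact Risk of Decentralized Kernel Ridge Regression With Node-Specific Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized kernel ridge regression (KRR) can use different random features on different nodes if consensus is imposed on decision functions. However, the only function that independent sets of Fourier features have in common is zero, so a large consensus penalty must destroy the solution. We ask how large the penalty $c$ can be, and what the network computes before it collapses. We answer both questions for the Gaussian kernel in fixed dimension $d$. A network of $J$ nodes with $D$ features each collapses at $\log c\sim\frac2d\big(\frac{J}{J-1}\,d!\,D\big)^{1/d}\log D$. Below this threshold it behaves like centralized polynomial least squares of an explicit degree. This gives the exact asymptotic risk and the sharp number of features needed to approach the minimax constant. The results hold for non-IID data and for every rule that selects the features from a candidate pool of proportional size.

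## I. Introduction

Kernel ridge regression is difficult to run over a network, because its solution is expanded in training points that the nodes may not share. Random features (RFs, [1]) replace this expansion by a finite parameter vector. When all nodes use the same features, consensus can be imposed on the parameters, as in [2]–[4]. In this setting Richards et al. [3] obtain minimax rates for general kernels, using identically distributed data and a number of features polynomial in the total sample size $N$.

Data-dependent RF methods, such as [5], draw a pool of candidates and keep those that score best on the data. Different nodes then keep different features. To allow this, Yang et al. [6] proposed DeKRR-DDRF, which asks neighboring nodes to have equal decision functions. Agreement of predictions had been used earlier for nodes that share a reproducing kernel Hilbert space (RKHS) [7], [8]. Park et al. [9] prove nearly minimax rates for an exchange of predictions, given a common kernel, public inputs and a server.

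With different features the constraint is degenerate. Independently drawn Fourier features are almost surely linearly independent, so its only feasible point is zero. Yang et al. observe that the constraint is too strict and replace it by a quadratic penalty of weight $c$, evaluated on local data. A small $c$ prevents cooperation, while $c\to\infty$ drives the solution to zero. Their experiments succeed with $c$ of order $N$, far above the number of features. Their analysis shows that the iteration decreases the objective, but does not describe the minimizer.

Related effects are known. Afonin and Karimireddy [10] show that alternating distillation between two kernel models decays to zero, and the locking of over-constrained finite elements [11] is a classical analogue. Ming and Yu [12], [13] prove spectral convergence for a single space of Fourier features. Gaussian kernel methods become polynomial methods when the bandwidth tends to infinity [14], [15], whereas our bandwidth is fixed. None of these works determines how closely several independent feature spaces can agree. To our knowledge, no risk bound for the estimator of [6] has been published.

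This paper determines what that estimator computes. Its main contributions are:

- We find the penalty at which the solution collapses, with the sharp constant in the exponent. Below it, the hat matrix is sandwiched between two centralized polynomial regressions of asymptotically equal degree.
- We obtain the exact asymptotic risk at every node. With $c\asymp N$, as in [6], and equal feature counts, the threshold for approaching the minimax constant is
$$D\sim\frac{1+(J-1)(3/2)^d}{J}\cdot\frac1{d!}\Big(\frac{\log N}{\log\log N}\Big)^d .$$
- For $d\ge2$ and any $\beta<1$, we show that the same order of features suffices on every connected graph with up to $N^\beta$ nodes. No shared features or public inputs are needed, and neighbors may have disjoint input supports.

**Organization and Notations.** Section II formulates the problem. Section III proves the collapse threshold, Section IV analyzes the risk, and Section V concludes.

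Throughout, $d$ is fixed, $N\to\infty$, and
$$m=\frac{\log N}{\log\log N},\qquad M=\frac{m^d}{d!}.$$
Let $\mathcal P_a$ be the polynomials of total degree at most $am$, with $\mathcal P_a=\{0\}$ for $a<0$. For fixed $a\ge0$,
$$\dim\mathcal P_a=(a^d+o(1))M,\qquad \lfloor am\rfloor!=N^{a+o(1)},\qquad(\log m)^{am}=N^{o(1)}.\tag{1}$$
We write $T_af\in\mathcal P_a$ for the Taylor polynomial of $f$ at $0$. The vector $\Gamma_af=(\partial^\alpha f(0))_{|\alpha|\le am}$ is the *$a$-jet* of $f$, and is empty if $a<0$.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_\infty$ the supremum on $[0,1]^d$. For a polynomial, $\|P\|_{\rm c}$ is the Euclidean norm of its monomial coefficients. On $\mathbb R^N$ we use $\langle y,y'\rangle_N=y^\top y'/N$ and its norm $\|\cdot\|_N$, and we identify a function with its values at the inputs. We put $a_+=\max(a,0)$, and $C$ denotes a constant.

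"W.h.p." means with probability tending to one. We write $X\lesssim Y$ if, for every fixed $\varepsilon>0$, w.h.p. $X\le N^\varepsilon Y$ holds *simultaneously* for all feature selections, all admissible partitions of the data, and all vectors and functions involved.

## II. Decentralized KRR With Node-Specific Fourier Features

### A. Problem Formulation

Consider a connected undirected graph with $J\ge2$ nodes, which is fixed except in Section IV-B. Node $j$ has neighbors $\mathcal N_j$, a set $X_j$ of $N_j$ inputs, and a set $\Omega_j$ of $D_j$ features. Its decision function is
$$f_j(x)=\sqrt{2/D_j}\sum_{i\in\Omega_j}\theta(i)\cos(\omega_i^\top x+b_i).\tag{2}$$
The vector $\theta$ collects all coefficients, and $\theta_j$ is the block of node $j$.

Let $F\theta\in\mathbb R^N$ list the prediction at each input made by the node that holds it. Put $\|f\|_{X_j}^2=N^{-1}\sum_{x\in X_j}f(x)^2$. For labels $y\in\mathbb R^N$, the objective of [6, Eq. (13)] is
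$$\mathcal L(\theta)=\|F\theta-y\|_N^2+\operatorname{pen}(\theta),\tag{3}$$
$$\operatorname{pen}(\theta)=\frac\lambda J\|\theta\|^2+\sum_{j}\sum_{p\in\mathcal N_j}\frac{c_{j,p}}{|\mathcal N_j|+1}\|f_j-f_p\|_{X_j}^2 .\tag{4}$$
We study its minimizer $\hat\theta(y)$, which is the fixed point of the DeKRR-DDRF iteration, and the corresponding functions $\hat f_j$.

Let $\|\theta\|_Q^2=\|F\theta\|_N^2+\operatorname{pen}(\theta)$. By (16) below, this is w.h.p. a norm even if $\lambda=0$. For given features and partition, $\hat\theta(y)$ is then unique and linear in $y$, and
$$\|\hat\theta(y)\|_Q=\sup_{\|\theta\|_Q\le1}\langle y,F\theta\rangle_N\le\|y\|_N,\qquad \mathcal L(\theta)-\mathcal L(\hat\theta)=\|\theta-\hat\theta\|_Q^2.\tag{5}$$
The hat matrix $H$, defined by $Hy=F\hat\theta(y)$, is symmetric with $0\preceq H\preceq I$. We compare it with the hat matrix $\Pi_a$ of centralized least squares over $\mathcal P_a$, which is an orthogonal projection.

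### B. Features and Data

Fix constants $B\ge1$ and $\nu,\sigma>0$.

**A1.** Node $j$ draws a pool of candidates of prescribed size between $D_j$ and $BD_j$. All frequencies $\omega\sim\mathcal N(0,\sigma^{-2}I_d)$ and phases $b\sim\mathrm{Unif}[0,2\pi]$ are independent. The node keeps $D_j$ distinct candidates by an arbitrary rule, which may use the labels.

**A2.** The $N$ inputs are independent, and each has a density on $[0,1]^d$ bounded by $B$. Their average law is $\rho$. They are divided among the nodes by an arbitrary rule with $N_j\ge\nu N$.

**A3.** For constants $\delta_j,t>0$ and $s\in(0,\infty]$,
$$D_j=(\delta_j+o(1))M,\qquad c_{j,p}=N^{2t+o(1)},\qquad\lambda=N^{-2s+o(1)},\tag{6}$$
where $s=\infty$ means $\lambda=0$. Node 1 has the smallest $\delta_j$.

The experiments of [6] use pools of size $20D_j$ and penalties corresponding to $t=1/2$. Their partitions (sorted by $|y|$, sorted by $\|x\|$, and imbalanced) are all allowed by A2.

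### C. The Effective Degree

The following count motivates our formula, and Section III proves that it is exact.

To produce a general polynomial of degree $am$ and unit size, a node needs coefficients of size about $\lfloor am\rfloor!\approx N^a$. The penalty tolerates a disagreement of about $N^{-t}$. The Taylor expansions of the nodes must therefore agree up to degree $um$, where $u=a+t$. There are about $u^dM$ such Taylor coefficients, and node $j$ misses about $(u^d-\delta_j)_+M$ of these dimensions. This leaves $g(u)M$ common dimensions, where
$$g(u)=u^d-\sum_j(u^d-\delta_j)_+=\min_{S\subset\{1,\dots,J\}}\Big(\sum_{j\in S}\delta_j-(|S|-1)u^d\Big).\tag{7}$$
They must accommodate the $a^dM$ dimensions of $\mathcal P_a$. We therefore define $u_*>0$ and $\kappa$ by
$$g(u_*)=(u_*-t)_+^d,\qquad\kappa=\min(s,\;u_*-t).\tag{8}$$

The root $u_*$ is unique. Indeed, $g(u)=u^d$ while $u^d\le\delta_1$. It then equals $\delta_1$ until $u^d$ reaches the second smallest $\delta_j$, and afterwards decreases strictly to $-\infty$. Hence $g(u)-(u-t)_+^d$ is positive on $(0,u_*)$ and negative beyond, and $u_*^d>\delta_1$.

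Evaluating at $u=t$ shows that $\kappa$ has the sign of $\delta_*-t^d$, where
$$\delta_*=\min_{|S|\ge2}\frac{\sum_{j\in S}\delta_j}{|S|-1}.\tag{9}$$

## III. Collapse Analysis

The difficulty is to turn the dimension count into bounds on singular values that lose only a factor $N^{o(1)}$ and hold for every selection of features. We obtain the following theorem.

**Theorem 1.** *Assume A1–A3.*

*(i) For all nodes $j,p$, we have $\|\hat f_j-\hat f_p\|_\infty\lesssim N^{-t}\|y\|_N$.*

*(ii) If $t^d>\delta_*$, then $\kappa<0$ and $\|\hat f_j\|_\infty\lesssim N^{\kappa}\|y\|_N$ at every node.*

*(iii) If $t^d<\delta_*$, then $\kappa>0$, and for $0<\varepsilon<\min(\kappa,t)$,*
$$\|(I-H)\Pi_{\kappa-\varepsilon}\|\lesssim N^{-\varepsilon},\qquad\|(I-\Pi_{\kappa+\varepsilon})H\|\lesssim N^{-\varepsilon}.\tag{10}$$
*Moreover, $\operatorname{Tr}(H)/M\to\kappa^d$ in probability, uniformly over selections and partitions.*

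Theorem 1 says that the network fits polynomials of degree below $\kappa m$ to the pooled data and discards everything of higher degree. By (8), consensus limits the degree exactly as a ridge parameter $N^{-2(u_*-t)}$ would. (An implicit ridge for a single RF model appears in [16].) Neither the graph, the partition nor the selection rule affects $\kappa$.

Let $D_*=\min_{|S|\ge2}\sum_{j\in S}D_j/(|S|-1)$. Since $\log N\sim m\log m$, the boundary $t^d=\delta_*$ reads
$$\log c\sim\frac2d\,(d!\,D_*)^{1/d}\log D_* .\tag{11}$$
The proof uses the sample size only through $N/M\to\infty$. It remains valid for any $m\to\infty$ with this property, if each power $N^a$ is read as $m^{am}$, including in A3. Thus (11) applies whenever the $D_j$ grow proportionally and are $o(N)$.

### A. Polynomials at Random Points

We use two classical inequalities. If $P$ has degree at most $r$, and $E$ is a subset of positive volume of a convex body $K\subset\mathbb R^d$, then
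$$\sup_K|P|\le\big(4d|K|/|E|\big)^r\sup_E|P|,\qquad\|P\|_{\rm c}\le C^r\|P\|_\infty.\tag{12}$$
The first is due to Brudnyi and Ganzburg [17]. The second follows from Bernstein's bound on polynomial growth off an interval, applied in each variable, and Parseval's identity on the torus.

We also use the standard *maximal volume choice*. Let $V$ have full row rank, and let the columns $G$ form a square submatrix $V_G$ of largest absolute determinant. By Cramer's rule, $V=V_GK$ for a matrix $K$ with entries in $[-1,1]$.

Call a random vector a *sample of order $r$* if it is one of
$$(x^\alpha)_{|\alpha|\le r},\qquad(\omega^\alpha)_{|\alpha|\le r},\qquad\big(\omega^\alpha\cos(b+|\alpha|\pi/2)\big)_{|\alpha|\le r},$$
where $x$ is an input and $(\omega,b)$ a candidate. The third vector lists the derivatives of $\cos(\omega^\top x+b)$ at $0$.

**Lemma 2.** *Let $r\ge1$ and $0<\eta\le1$.*

*(a) For a sample $v$ of order $r$ and a fixed $z\ne0$, we have $\mathbb P(|z^\top v|\le\eta^r\|z\|)\le C\eta^{1/4}$.*

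*(b) Let $v_1,\dots,v_n$ be independent samples of order $r$, and let $W$ be a fixed subspace of dimension $w\le n$. Except with probability at most $3^n(C\eta^{1/4})^{n-w}$, every $z\in W$ satisfies $\max_i|z^\top v_i|\ge\eta^r\|z\|$.*

*Proof.* (a) For the first two kinds of sample, $z^\top v$ is the value of a polynomial $P$ with $\|P\|_{\rm c}=\|z\|$. Take $K=[-R,R]^d$ with $R=\eta^{-1/(2d)}$. By (12), the part of $K$ where $|P|\le\eta^r\|z\|$ has volume at most $C\eta R^d=C\sqrt\eta$. The density is bounded, and the probability of leaving $K$ is at most $CR^{-d}$. This gives the bound $C\sqrt\eta$.

For the third kind, condition on $b$. The resulting polynomial in $\omega$ has coefficient norm at least $\min(|\cos b|,|\sin b|)\|z\|$. This is at least $\sqrt\eta\|z\|$ except with probability $C\sqrt\eta$. Now apply the previous bound with $\sqrt\eta$ in place of $\eta$.

(b) We use a sample compression argument in the manner of [18]. By (a), any $w$ of the functionals $z\mapsto z^\top v_i$ are almost surely linearly independent on $W$. Hence the polytope $\{z\in W:|z^\top v_i|\le\eta^r\text{ for all }i\}$ is bounded. If the claim fails, it has a vertex of norm greater than one.

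A vertex is determined by $w$ indices and signs, for which there are $\binom nw2^w\le3^n$ choices. Given these $w$ samples, the point is fixed. If its norm exceeds one, it satisfies the other constraints with probability at most $(C\eta^{1/4})^{n-w}$. ∎

Unless stated otherwise we take $\eta=1/\log m$. Then $\eta\to0$, while $\eta^r=N^{-o(1)}$ for $r=O(m)$.

Let $\bar n=O(M)$ be the total number of candidates. W.h.p. all of them satisfy $\|\omega_i\|_1\le\log m$ and $|\cos b_i|\ge e^{-m}$. Taylor's formula and (1) give, for fixed $a\ge0$ and any smooth $f$,
$$\|f_j-T_af_j\|_\infty\lesssim N^{-a}\|\theta_j\|,\qquad\|\Gamma_af_j\|\lesssim\|\theta_j\|,\qquad\|\Gamma_af\|\lesssim N^a\|T_af\|_{\rm c}.\tag{13}$$

Next apply Lemma 2(b), with $r=\lfloor am\rfloor$ and $a>0$, to every set of $n=\lceil\nu N/2\rceil$ inputs. The total failure probability is at most $6^N(C\eta^{1/4})^{n-O(M)}=o(1)$. So, for every $P\in\mathcal P_a$, fewer than $n$ inputs have $|P(x)|<\eta^r\|P\|_{\rm c}$. Every node holds at least $\nu N/2$ of the other inputs. Using Lemma 2(a) for the $L^2(\rho)$ norm, we obtain
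$$\|P\|_\infty\lesssim\|P\|_{\rm c}\lesssim\min\big(\|P\|_{X_j},\|P\|_\rho\big),\qquad P\in\mathcal P_a.\tag{14}$$

The next lemma constructs Lagrange polynomials of low degree. For arbitrary points and degree of the order of their number, see [19].

**Lemma 3.** *There is a constant $C_1$ such that w.h.p. the following holds. For every set $U$ of candidates and every candidate $i\notin U$, there is an even polynomial $q$ of degree at most $C_1|U|^{1/d}$ with $q(\omega_i)=1$, $q(\omega_l)=0$ for $l\in U$, and $\|q\|_{\rm c}\lesssim1$.*

*Proof.* For $2\le n\le\bar n$, put $r_n=2d\lceil n^{1/d}\rceil$ and $\eta_n=(n/\bar n)^{16}/\log m$. Fix $\lfloor n/2\rfloor$ nonzero multi-indices with $2|\alpha|\le r_n$, and let $W_{i,n}$ be the span of the corresponding polynomials $\omega^{2\alpha}-\omega_i^{2\alpha}$.

Conditionally on $\omega_i$, apply Lemma 2(b) with $W_{i,n}$, $r_n$ and $\eta_n$ to each set $U\not\ni i$ of size $n$. There are at most $(e\bar n/n)^{2n}$ pairs $(i,U)$. The total failure probability is therefore at most $\sum_{n\ge2}(C(\log m)^{-1/8})^n=o(1)$.

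Now let $|U|=n\ge2$. The maximal volume choice gives $G\subset U$ of size $\lfloor n/2\rfloor$ such that
$$n\max_{l\in G}|P(\omega_l)|\ge\max_{l\in U}|P(\omega_l)|\ge\eta_n^{r_n}\|P\|_{\rm c},\qquad P\in W_{i,n}.$$
Hence some $P\in W_{i,n}$ equals one on $G$ and has $\|P\|_{\rm c}\le n\eta_n^{-r_n}$. The factor $1-P$ vanishes on $G$ and equals one at $\omega_i$. Its absolute coefficients sum to at most $2n^2\eta_n^{-r_n}$.

Repeat with $U\setminus G$ until a single point $\omega_l$ remains. For it, use the factor $1-P/P(\omega_l)$ with $P=\|\omega\|^2-\|\omega_i\|^2$. By Lemma 2(a) with $\eta=e^{-m}$, w.h.p. all factors of this last kind have coefficients $O(e^{2m})$.

Let $q$ be the product of the factors. The successive sizes $n$ decrease geometrically, which gives the degree bound. The sum of absolute coefficients is submultiplicative. Summing over the successive sizes,
$$\log\|q\|_{\rm c}\le O(m)+C\sum_n n^{1/d}\big(\log(\bar n/n)+\log\log m\big)=O(m\log\log m)=o(\log N).\qquad∎$$

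We use these polynomials as annihilating filters, as in Prony's method. For even $q$, the differential operator $q(\sqrt{-1}\,\partial)$ is real and multiplies $\cos(\omega^\top x+b)$ by $q(\omega)$. It thus replaces $\theta$ by the vector $q\theta$ with entries $q(\omega_i)\theta(i)$. If $q$ comes from Lemma 3 and has degree at most $a'm$, then
$$\|\Gamma_a\,q(\sqrt{-1}\,\partial)f\|\lesssim\|\Gamma_{a+a'}f\|.\tag{15}$$

Choose a constant $a_1$ with $C_1\bar n^{1/d}\le a_1m$. Taking $U=\Omega_j\setminus\{i\}$ and $a=0$ in (15) isolates $\theta(i)\cos b_i$. With (13) and (14), this yields
$$\|\theta_j\|\lesssim\|\Gamma_{a_1}f_j\|\lesssim N^{a_1}\|T_{a_1+1}f_j\|_{\rm c}\lesssim N^{a_1}\|f_j\|_{X_j}+N^{-1}\|\theta_j\|.$$
Absorbing the last term gives
$$\|\theta\|\lesssim N^{a_1}\|\theta\|_Q.\tag{16}$$

Let $f$ be $f_j$, or $f_j-f_p$ with $p\in\mathcal N_j$. For $a'=\max(a,a_1+t)$, the bounds (13), (14) and (16) give
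$$\|f\|_\infty+\|T_af\|_{\rm c}\lesssim\|T_{a'}f\|_{\rm c}+N^{-t}\|\theta\|_Q\lesssim\|f\|_{X_j}+N^{-t}\|\theta\|_Q .$$
We bound $\|f\|_{X_j}$ by the definition of $\|\theta\|_Q$ and sum along paths. For all $j,p$ and fixed $a$, this gives
$$\begin{aligned}\|f_j\|_\infty+\|T_af_j\|_{\rm c}&\lesssim\|\theta\|_Q,\\ \|f_j-f_p\|_\infty+\|T_a(f_j-f_p)\|_{\rm c}&\lesssim N^{-t}\|\theta\|_Q.\end{aligned}\tag{17}$$

### B. Counting the Consensus Constraints

We first show that, below $u_*$, the constraints can be solved with small coefficients.

**Lemma 4.** *Fix $0<u<u_*$. W.h.p., for every $(u-t)$-jet $z_0$ and all $u$-jets $h_1,\dots,h_J$, there are a vector $\theta$ and a $u$-jet $z$ extending $z_0$ such that*
$$\Gamma_uf_j=z+h_j\ \text{ for all }j,\qquad\|\theta\|\lesssim\|z_0\|+\sum_j\|h_j\|.$$

*Proof.* Let $n=\dim\mathcal P_u$, and let $A_j$ be the map $\theta_j\mapsto\Gamma_uf_j$. By (13), $\|A_j\|\lesssim1$. Put $w_j=\min(n,D_j-\lceil\varepsilon M\rceil)$. Since $g(u)>(u-t)_+^d$, we can fix $\varepsilon>0$ so that, for large $N$,
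$$\dim\mathcal P_{u-t}+\sum_j(n-w_j)\le n .$$

Fix the indices of the selected candidates. Let $Z_0$ be the space of $u$-jets whose entries of order at most $(u-t)m$ vanish. We construct subspaces $Z_0\supset Z_1\supset\dots\supset Z_J$ such that $Z_j$ depends only on the features of nodes $1,\dots,j$ and
$$\operatorname{codim}Z_j=\dim\mathcal P_{u-t}+\sum_{p\le j}(n-w_p).$$

Suppose $Z_{j-1}$ is given. Its codimension is at most $w_j$. So we can choose a subspace $W_j\supset Z_{j-1}^\perp$ of dimension $w_j$ that depends only on the earlier nodes. Let $\mathrm{pr}_j$ be the orthogonal projection onto $W_j$.

Apply Lemma 2(b) conditionally on the earlier nodes. Except with probability $3^{D_j}(C\eta^{1/4})^{\varepsilon M}$, it gives $\|A_j^\top z\|\ge N^{-o(1)}\|z\|$ on $W_j$. Hence there is a linear map $R_j:W_j\to\mathbb R^{D_j}$ with $\mathrm{pr}_jA_jR_j=I$ and $\|R_j\|\le N^{o(1)}$. Define
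$$Z_j=A_jR_j(W_j\cap Z_{j-1}).$$
For $z\in W_j$ we have $A_jR_jz-z\in W_j^\perp\subset Z_{j-1}$, so $Z_j\subset Z_{j-1}$. The map $A_jR_j$ is injective, so $\dim Z_j=w_j-\operatorname{codim}Z_{j-1}$, as required. Moreover, every $z\in Z_j$ satisfies $z=A_jR_j\mathrm{pr}_jz$.

There are at most $2^{\bar n}=e^{O(M)}$ selections, and $\eta\to0$. Thus the construction succeeds w.h.p. for all of them.

To solve the equations, start from $z$ equal to $z_0$ padded with zeros. For $j=1,\dots,J$, set
$$\theta_j=R_j\mathrm{pr}_j(z+h_j),\qquad z'=A_j\theta_j-z-h_j\in W_j^\perp\subset Z_{j-1}.$$
Then add $z'$ to $z$, and add $R_p\mathrm{pr}_pz'$ to $\theta_p$ for each $p<j$. The first $j$ equations now hold, and $z$ still extends $z_0$. Each of the $J$ steps multiplies the norm bound by $N^{o(1)}$. ∎

Let $0<a<\kappa$ and $P\in\mathcal P_a$. Apply Lemma 4 with $u=a+t$, $z_0=\Gamma_aP$ and $h_j=0$. Then $T_af_j=P$, and all the polynomials $T_uf_j$ coincide. By (13) and $s>a$, the resulting $\theta$ satisfies
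$$\max_j\|f_j-P\|_\infty+\operatorname{pen}(\theta)^{1/2}\lesssim N^{-a}\|\Gamma_aP\|.\tag{18}$$

For the converse, we work just below $u_*$, where the constraints leave few coefficients undetermined. A differential operator of low order removes these coefficients and preserves agreement.

**Lemma 5.** $\|\theta_1\|\lesssim N^{u_*-t}\|\theta\|_Q$.

*Proof.* Let $S=\{j:\delta_j<u_*^d\}$, which contains node 1. Write $\vartheta$ for the coefficients of the nodes in $S$, and define
$$\Lambda_u\vartheta=\Big(\Gamma_{u-t}f_1,\ \big(\Gamma_u(f_j-f_1)\big)_{j\in S\setminus\{1\}}\Big).$$
For $0<u<u_*$, Lemma 4 with $h_1=0$ shows that $\Lambda_u$ has a right inverse $R$ with $\|R\|\lesssim1$. When $u$ is close to $u_*$, the number of columns of $\Lambda_u$ exceeds the number of rows by
$$\big(g(u)-(u-t)_+^d+o(1)\big)M .$$
Given $\varepsilon>0$, fix $u<u_*$ so close to $u_*$ that this excess is at most $(\varepsilon m/C_1)^d$ for large $N$. If $|S|=1$, then $g(u_*)=\delta_1>0$, so $u_*>t$ and we also require $u>t$. In all cases, column $i$ of $\Lambda_u$ contains an entry $\pm\sqrt{2/D_j}\cos b_i$, and so has norm at least $N^{-o(1)}$.

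Make the maximal volume choice $\Lambda_u=(\Lambda_u)_GK$, and let $U$ be the set of remaining columns. Then $(\Lambda_u)_G^{-1}=KR$ has norm $\lesssim1$.

For $i\in G$, take $q$ from Lemma 3 for the pair $(U,i)$. Its degree is at most $\varepsilon m$, and $q\vartheta$ is supported on $G$. By (15),
$$|\vartheta(i)|\le\|q\vartheta\|\lesssim\|\Lambda_u(q\vartheta)\|\lesssim\|\Lambda_{u+\varepsilon}\vartheta\|.$$
Let $\vartheta_U$ be $\vartheta$ with its entries in $G$ set to zero. Since $\|\Lambda_{u+\varepsilon}\|\lesssim1$, the last bound implies $\|\Lambda_{u+\varepsilon}\vartheta_U\|\lesssim\|\Lambda_{u+\varepsilon}\vartheta\|$.

For $i\in U$, take $q$ for the pair $(U\setminus\{i\},i)$. Then $q\vartheta_U$ is supported at $i$, where it equals $\vartheta(i)$. The lower bound on column $i$ gives
$$|\vartheta(i)|\lesssim\|\Lambda_u(q\vartheta_U)\|\lesssim\|\Lambda_{u+\varepsilon}\vartheta_U\|\lesssim\|\Lambda_{u+\varepsilon}\vartheta\|.$$

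Finally, (13) and (17) give $\|\Lambda_{u+\varepsilon}\vartheta\|\lesssim N^{u+\varepsilon-t}\|\theta\|_Q$. The claim follows because $u<u_*$ and $\varepsilon$ is arbitrary. ∎

For finite $s$, the ridge term gives $\|\theta_1\|\lesssim N^s\|\theta\|_Q$. Hence $\|\theta_1\|\lesssim N^\kappa\|\theta\|_Q$ in all cases, and by (13),
$$\|f_1-T_af_1\|_\infty\lesssim N^{\kappa-a}\|\theta\|_Q,\qquad a\ge0.\tag{19}$$

*Proof of Theorem 1.* Part (i) follows from (5) and (17).

For (ii), we have $\|\hat f_1\|_\infty\le\sqrt2\|\hat\theta_1\|\lesssim N^\kappa\|y\|_N$. Since $\kappa=u_*-t>-t$, part (i) extends this to every node.

For (iii), the bounds (17) and (19) give $\|\hat f_j-T_{\kappa+\varepsilon}\hat f_1\|_\infty\lesssim N^{-\varepsilon}\|y\|_N$ for every $j$. This proves the second bound in (10).

For the first bound, let $y$ be the values of some $P\in\mathcal P_{\kappa-\varepsilon}$, and let $\kappa-\varepsilon<a<\kappa$. By (13) and (14), $\|\Gamma_aP\|=\|\Gamma_{\kappa-\varepsilon}P\|\lesssim N^{\kappa-\varepsilon}\|y\|_N$. With $\theta$ from (18),
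$$\|y-Hy\|_N\le\mathcal L(\hat\theta)^{1/2}\le\mathcal L(\theta)^{1/2}\lesssim N^{\kappa-\varepsilon-a}\|y\|_N .$$
Now let $a\uparrow\kappa$.

Since $0\preceq H\preceq I$ and $H$ has rank $O(M)$, (10) implies that w.h.p.
$$\dim\mathcal P_{\kappa-\varepsilon}-o(1)\le\operatorname{Tr}H\le\dim\mathcal P_{\kappa+\varepsilon}+o(1).$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

## IV. Risk Analysis

Let $\mathcal B$ be the unit ball of the RKHS $\mathcal H$ of the kernel $\exp(-\|x-x'\|^2/(2\sigma^2))$. Suppose that $y=f^*+\xi$, where $f^*\in\mathcal B$. The noise $\xi\sim\mathcal N(0,\tau^2I_N)$, with fixed $\tau>0$, is independent of the inputs and the pools.

Each node is evaluated under the pooled law $\rho$, including regions where it has no data. Put
$$\mathcal R_N=\frac{\tau^2M}{N}=\frac{\tau^2}{d!\,N}\Big(\frac{\log N}{\log\log N}\Big)^d .$$

### A. Non-IID and Imbalanced Data

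**Theorem 6.** *Assume A1–A3. Suppose that the partition is a given function of the inputs, or that $t>1/2$. Then the following hold at every node $j$.*

*(i) If $\kappa>1$, then $\|\hat f_j-f^*\|_\rho^2/\mathcal R_N\to\kappa^d$ in probability, uniformly over $f^*\in\mathcal B$, selections and admissible partitions.*

*(ii) If $\kappa<1$, then $N^{-\kappa_+}\lesssim\sup_{f^*\in\mathcal B}\|\hat f_j-f^*\|_\rho^2\lesssim N^{-\kappa_+}$.*

*Moreover, $\mathcal R_N$ is a minimax lower bound:*

*(iii) For every $\varepsilon>0$, $\inf_{\tilde f}\sup_{f^*\in\mathcal B}\mathbb P\big(\|\tilde f-f^*\|_\rho^2\ge(1-\varepsilon)\mathcal R_N\big)\to1$, where $\tilde f$ ranges over all centralized estimators.*

Since $u_*-t>1$ is equivalent to $g(1+t)>1$, Theorem 6 determines the number of features needed.

**Corollary 7.** *Under the assumptions of Theorem 6, suppose that*
$$\sum_j\big((1+t)^d-\delta_j\big)_+<(1+t)^d-1.\tag{20}$$
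*Then, by taking $s>1$ close to one, every node comes within any prescribed factor $1+\varepsilon$ of $\mathcal R_N$. If the reverse strict inequality holds, the worst-case error exceeds $\mathcal R_N$ by a power of $N$ for every $s$ and every selection rule.*

For equal feature counts, (20) becomes $\delta>\big(1+(J-1)(1+t)^d\big)/J$. With $t=1/2$, this is the formula in Section I.

Condition (20) also gives the best allocation of features. The communication per iteration is proportional to $\sum_j|\mathcal N_j|\delta_j$, and (20) limits only the total shortfall from $(1+t)^d$. The infimum of the cost is therefore obtained with $\delta_j=1$ at one node of largest degree and $\delta_j=(1+t)^d$ elsewhere. Unlike the rule $D_j\propto\sqrt{N_j}$ suggested in [6], this allocation does not depend on the local sample sizes.

*Proof of Theorem 6.* For each selection and partition, $\hat\theta(y)=\hat\theta(f^*)+\hat\theta(\xi)$. Our bounds on the two terms are uniform, so they also apply to choices made from the labels.

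*Step 1: the signal.* The reproducing property gives $|\partial^\alpha f^*(x)|^2\le\mathbb E\,\omega^{2\alpha}\le C^{|\alpha|}|\alpha|!$. Hence
$$\|\Gamma_af^*\|\lesssim N^{a/2},\qquad\|f^*-T_af^*\|_\infty\lesssim N^{-a/2}.\tag{21}$$
For $0<a<\kappa$, apply (18) to $T_af^*$. This gives a vector $\theta^0$ whose functions satisfy $\|f_j^0-f^*\|_\infty\lesssim N^{-a/2}$, and whose noiseless objective value is $\lesssim N^{-a}$. By (5), $\|\hat\theta(f^*)-\theta^0\|_Q\lesssim N^{-a/2}$.

Using (17) and letting $a\uparrow\kappa$, we find that the noiseless solution has uniform error $\lesssim N^{-\kappa_+/2}$. For $\kappa\le0$, this bound follows directly from (5) and (17).

*Step 2: the noise.* Fix $0<\varepsilon<\min(t,1)$. Put $a=\kappa_++\varepsilon$ and $\xi^\perp=(I-\Pi_a)\xi$. We claim that, for some $\varepsilon'>0$,
$$\|\hat\theta(\xi^\perp)\|_Q\lesssim N^{-1/2-\varepsilon'}.\tag{22}$$
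By (5), it suffices to bound $\langle\xi^\perp,F\theta\rangle_N$ when $\|\theta\|_Q\le1$. For a large constant $a_2>a$, write
$$f_j=T_af_1+(T_{a_2}f_1-T_af_1)+T_{a_2}(f_j-f_1)+(f_j-T_{a_2}f_j).$$
We treat the four terms in turn.

1. The first term is orthogonal to $\xi^\perp$.
2. The second has size $\lesssim N^{-\varepsilon}$ by (19). It lies in $\mathcal P_{a_2}$, and $\|\Pi_{a_2}\xi^\perp\|_N\le\|\Pi_{a_2}\xi\|_N\lesssim N^{-1/2}$.
3. The third has size $\lesssim N^{-t}$ by (17). If $t>1/2$, we use $\|\xi^\perp\|_N\lesssim1$. Otherwise we note that it lies in the space of vectors that agree on each node with some polynomial in $\mathcal P_{a_2}$. This space is independent of $\xi$, has dimension $O(JM)$ and contains $\mathcal P_a$. The projection of $\xi^\perp$ onto it therefore has norm $\lesssim\sqrt{J/N}$.
4. The fourth has size $\lesssim N^{-1}$ by (13) and (16).

This proves (22). Consequently,
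$$\|\hat\theta(\xi)\|_Q\le\|\Pi_a\xi\|_N+o_{\mathbb P}(N^{-1/2})\lesssim N^{-1/2}.\tag{23}$$

*Step 3: proof of (i).* We have $\|H\xi\|_N\le\|\hat\theta(\xi)\|_Q$. In the other direction,
$$\|H\Pi_a\xi\|_N\ge\|\Pi_{\kappa-\varepsilon}\xi\|_N-\|\Pi_{\kappa-\varepsilon}(I-H)\|\,\|\Pi_a\xi\|_N .$$
So (10), (22) and (23) give
$$\|\Pi_{\kappa-\varepsilon}\xi\|_N-o_{\mathbb P}(N^{-1/2})\le\|H\xi\|_N\le\|\Pi_{\kappa+\varepsilon}\xi\|_N+o_{\mathbb P}(N^{-1/2}).$$
By the chi-square law, $\|\Pi_{\kappa\pm\varepsilon}\xi\|_N^2/\mathcal R_N\to(\kappa\pm\varepsilon)^d$ in probability.

It remains to pass to the $L^2(\rho)$ norm. By (17), (19) and (23), all the functions of $\hat\theta(\xi)$ are within uniform distance $o_{\mathbb P}(N^{-1/2})$ of one polynomial in $\mathcal P_a$.

By (14), an $L^2(\rho)$-orthonormal basis of $\mathcal P_a$ is uniformly bounded by $N^{o(1)}$. Its empirical Gram matrix has mean $I$ and $N^{o(1)}$ entries, each of variance at most $N^{-1+o(1)}$. Thus $\|P\|_\rho/\|P\|_N\to1$ in probability, uniformly over nonzero $P\in\mathcal P_a$.

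The noise part at each node therefore has $L^2(\rho)$ norm $(1+o_{\mathbb P}(1))\|H\xi\|_N$. Since $\kappa>1$, the error from Step 1 is $o_{\mathbb P}(N^{-1/2})$. Letting $\varepsilon\downarrow0$ proves (i).

*Step 4: proof of (ii).* The upper bound follows from Step 1, (17) and (23).

For the lower bound, recall from [20] that the functions
$$\phi_\alpha(x)=\frac{x^\alpha\,e^{-\|x\|^2/(2\sigma^2)}}{\sigma^{|\alpha|}\sqrt{\alpha!}}$$
form an orthonormal basis of $\mathcal H$. Take $\varepsilon$ so small that $a=\kappa_++\varepsilon<1$. Let $f^*=\phi_\alpha$ with $\alpha=(\lfloor am\rfloor+1,0,\dots,0)$.

Then $\|f^*\|_\infty\lesssim N^{-a/2}$, so $\|\hat\theta(y)\|_Q\lesssim N^{-a/2}$ by (5) and (23). By (17) and (19), there is $P\in\mathcal P_a$ with $\|\hat f_j-P\|_\infty\lesssim N^{-a/2-\varepsilon}$.

On the other hand, the coefficient of $x^\alpha$ in $T_2f^*-P$ is $N^{-a/2+o(1)}$. By (14) and (21), $N^{-a/2}\lesssim\|f^*-P\|_\rho$. Hence $N^{-a/2}\lesssim\|\hat f_j-f^*\|_\rho$, and we let $\varepsilon\downarrow0$.

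*Step 5: proof of (iii).* We use a Gaussian prior, as in Pinsker's method [21]. Fix $0<a<1$, and let $\mathcal U$ be the span of $\{\phi_\alpha:|\alpha|\le am\}$. The Gaussian factor is bounded above and below on the cube, so (14) gives $\|f\|_{\mathcal H}^2\le N^{a+o(1)}\|f\|_\rho^2$ on $\mathcal U$.

Give $f^*$ independent $\mathcal N(0,N^{-(1+a)/2})$ coordinates in an $L^2(\rho)$-orthonormal basis of $\mathcal U$. Then $f^*\in\mathcal B$ w.h.p. As in Step 3, the empirical Gram matrix $\hat G$ of this basis tends to $I$. The posterior is Gaussian with covariance
$$\big(N\hat G/\tau^2+N^{(1+a)/2}I\big)^{-1},$$
whose eigenvalues are all $(1+o_{\mathbb P}(1))\tau^2/N$.

By Anderson's inequality [22], among balls of a given radius the one centered at the mean has the largest Gaussian mass. Since $\dim\mathcal U\sim a^dM\to\infty$, every ball of squared radius $(1-\varepsilon/2)a^d\mathcal R_N$ has posterior mass $o_{\mathbb P}(1)$. Projecting an estimator onto $\mathcal U$ does not increase its error. Taking $a$ close to one proves (iii). ∎

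### B. Large Networks

We finally let the network grow.

**Theorem 8.** *Let $d\ge2$ and $0<\beta<1$. Consider any connected graphs with $2\le J\le N^\beta$ nodes. Assume A1–A3 with common values $D_j=D=(\delta+o(1))M$ and $c_{j,p}=c$, and replace the partition in A2 by a deterministic one with $N_j=N/J$. If*
$$s>1,\qquad 2t>3\beta,\qquad\delta>(s+t)^d,$$
*then $\|\hat f_j-f^*\|_\rho^2/\mathcal R_N\to s^d$ in probability, uniformly over nodes, selections and $f^*\in\mathcal B$.*

For example, take $c\asymp N$, $\beta<1/3$ and any $\delta>(3/2)^d$. Then every node can approach the centralized minimax constant, even if the graph is a path.

*Proof of Theorem 8.* We verify the estimates used for Theorem 6(i), with $\kappa=s$ and with $t$ in (17) replaced by $t_0=t-\beta>\beta/2$.

*Remainders and (19).* W.h.p. all candidates satisfy $\|\omega\|_1\le m^{2/3}$. The ridge term gives $\|\theta\|\lesssim N^{s+1}\|\theta\|_Q$. Hence
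$$\|f_j-T_af_j\|_\infty\lesssim N^{s+1-a/3}\|\theta\|_Q,$$
and a large constant $a$ makes the factor smaller than any prescribed power of $N$.

By Markov's inequality, w.h.p. at least half of the nodes have only candidates with $\|\omega\|_1\le\log m$. For each $\theta$, one of these nodes has $\|\theta_j\|^2\le2\|\theta\|_Q^2/\lambda$. It satisfies (19) and takes the role of node 1.

*The bound (17).* Apply the argument for (14) to the $N/J\ge N^{1-\beta}$ inputs of each node separately. A union bound over the nodes gives $\|P\|_{\rm c}\lesssim\sqrt J\|P\|_{X_j}$ for all $j$, and hence $\|P\|_{\rm c}\lesssim\|P\|_N$.

Along a shortest path $j_0,j_1,\dots$, we have $\sum_l(|\mathcal N_{j_l}|+1)\le3J$, because each node is within distance one of at most three nodes of the path. The Cauchy–Schwarz inequality gives
$$\sum_l\|f_{j_l}-f_{j_{l+1}}\|_{X_{j_l}}\le\sqrt{3J/c}\,\|\theta\|_Q .$$
This proves the second line of (17) with the factor $JN^{-t}\le N^{-t_0}$. Some node has $J\|f_j\|_{X_j}^2\le\|\theta\|_Q^2$. The first line of (17) holds for that node, and therefore for all nodes.

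*The bound (18).* Put $u=s+t$, and fix $\varepsilon>0$ with $u^d<\delta-2\varepsilon$. Since $d\ge2$, we have $\log J=o(M)$. The probability that some pool has more than $\varepsilon M$ frequencies with $\|\omega\|_1>\log m$ is at most $J2^{BD}o(1)^{\varepsilon M}=o(1)$.

Apply Lemma 2(b), with $W$ the space of all $u$-jets, to every set of $D-\lceil\varepsilon M\rceil$ candidates in every pool. The total failure probability is at most $J6^{BD}(C\eta^{1/4})^{\varepsilon M}=o(1)$.

Thus, for $0<a<s$ and $P\in\mathcal P_a$, each node can achieve $\Gamma_uf_j=\Gamma_uP$ with $\|\theta_j\|\lesssim\|\Gamma_aP\|$, using only selected features with $\|\omega\|_1\le\log m$. The Taylor bound in (13) applies to these features and gives (18). The first bound in (10) follows as before.

Steps 1–3 of the proof of Theorem 6 now apply with $\varepsilon<t_0$. The only change is the third term in Step 2, which contributes $\lesssim N^{-t_0}\sqrt{J/N}\le N^{-1/2-(t_0-\beta/2)}$. This suffices for (22). ∎

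## V. Conclusion

Independent Fourier feature spaces intersect only in zero, but they nearly share a large space of polynomials. Equation (8) gives its degree for each penalty. It determines when consensus on decision functions collapses, the risk before collapse, and the number of features needed to approach the centralized minimax constant.

The analysis concerns the Gaussian kernel, the feature map (2) and the minimizer of (3). It does not bound the number of iterations. The boundary cases $\kappa=0$ in Theorem 1 and $\kappa=1$ in Theorem 6 remain open, as does the risk under label-dependent partitions with $t\le1/2$. The asymptotics are slow and require fixed $d$, so they are not numerical predictions for the data sets in [6].
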